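# A universal Mann matrix for continuous mappings under a local spectral condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a single Mann matrix whose mean value process converges in norm, from every starting point, for every continuous self-mapping of a compact convex subset of a Banach space that satisfies one local condition: at each fixed point the mapping has a derivative with no spectrum in $[1,\infty)$. This condition forces the fixed point to be unique. Away from that point only continuity is required. For nondegenerate interior fixed points in finite dimension, the spectral condition cannot be relaxed. We also construct a Lipschitz self-mapping of a compact convex subset of a Hilbert space, with a unique fixed point, and a probability measure on the starting points, such that every Mann process fails almost surely to converge to the fixed point, even after regularization by any Toeplitz matrix.

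**MSC:** 47H10; 47J25; 40C05; 65J15

**Keywords:** Mann iteration; Schauder theorem; Toeplitz matrix; global convergence; noise sensitivity

## 1 Introduction and results

This section contains the statements; all proofs are in Section 2.

Let $C$ be a nonempty compact convex subset of a real Banach space $X$, and let $T:C\to C$ be continuous. By Schauder's theorem, $\mathrm{Fix}(T)\ne\emptyset$. Mann [1] proposed to reach a fixed point by the process

$$x_1\in C,\qquad v_n=\sum_{k=1}^n a_{n,k}x_k,\qquad x_{n+1}=Tv_n. \tag{1.1}$$

Here $A=(a_{n,k})$ is a *Mann matrix*: it is lower triangular and nonnegative, and its rows sum to $1$. The weights are fixed in advance. The problem is to determine which mappings such a process can handle.

We show that information at the fixed points alone can suffice. Our hypothesis is the following.

**(H)** For each $p\in\mathrm{Fix}(T)$ there is a bounded linear operator $D$ on $X$ such that

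- (h1) $\|Tx-p-D(x-p)\|=o(\|x-p\|)$ as $x\to p$ in $C$;
- (h2) $\lambda I-D$ is invertible for every real $\lambda\ge1$.

An index argument, as in Kellogg [2], shows that (H) implies uniqueness of the fixed point (Lemma 2.1). The fixed point may be repelling, since $D$ may have negative or nonreal eigenvalues of any size. Moreover, $T$ may have attracting cycles or other attractors elsewhere in $C$.

We regularize $T$ by means of *words*. These are the formal expressions generated by three rules:

- $I$ is a word;
- if $W$ is a word, then so is $TW$;
- a finite convex combination of words with rational coefficients is a word.

Once $T$ is given, each word defines a continuous self-mapping of $C$. Our main tool is one sequence of words that works for all mappings satisfying (H).

**Lemma 1.1** *There are words $U_1,U_2,\dots$ with the following property. If $T:C\to C$ is continuous and satisfies (H), and $p$ is its fixed point, then for all sufficiently large $m$*

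$$\|U_mx-p\|\le\tfrac12\|x-p\|,\qquad\forall x\in C. \tag{1.2}$$

Mann proved that (1.1), with the Cesàro matrix, converges when $C$ is an interval and the fixed point is unique. Franks and Marzec [3] removed the uniqueness assumption. These results fail in higher dimensions; see Borwein and Borwein [4].

Beyond the interval, the classical theorems impose an inequality on the whole domain. Ishikawa [5] treated nonexpansive mappings, Dotson [6] quasi-nonexpansive mappings in strictly convex spaces, and Ishikawa [7] Lipschitz pseudocontractions in Hilbert spaces. Combettes and Pennanen [8] allowed more general matrices for operators of quasi-nonexpansive type. Marino, Cianciaruso and Hussain [9], whose paper is our starting point, pointed out the lack of convergence results for the original process (1.1). They combined it with a second, regularizing matrix and a viscosity term to treat nonspreading mappings.

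There is also a linear and local theory. Epperlein and Wirth [10] show that, for linear maps in finite dimension, the Cesàro process is stable exactly when the spectrum lies in $\{\operatorname{Re}\lambda<1\}$, and they determine the stability regions of moving averages. Convex combinations of past values are used for local stabilization in control theory [11]. The region $\mathbb C\setminus[1,\infty)$ is familiar as the Mittag-Leffler star of the geometric series [12]. We know of no earlier theorem that derives global convergence of (1.1), beyond dimension one, from a hypothesis at the fixed points alone.

Recall that a real matrix $(b_{n,k})$ is *regular in the sense of Toeplitz* if $\sup_n\sum_k|b_{n,k}|<\infty$, its row sums tend to $1$, and each column tends to $0$.

**Theorem 1.2** *Let $\gamma_n\to\infty$ and $\gamma_n/n\to0$. There is a regular Mann matrix $A$, depending only on $(\gamma_n)$, with the following property.*

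*Let $C$ be a nonempty compact convex subset of a Banach space, and let $T:C\to C$ be continuous and satisfy (H). Then, for every $x_1\in C$, both sequences in (1.1) converge to the unique fixed point $p$ of $T$. Moreover, there is $n_0$, depending on $T$ but not on $x_1$, such that*

$$\max\{\|v_n-p\|,\|x_{n+1}-p\|\}\le e^{-\gamma_n},\qquad\forall n\ge n_0.$$

**Remark 1.3** The matrix uses no knowledge of the space, of $D$, or of a modulus of continuity of $T$. It is not meant as a practical algorithm: the words $U_m$ are very long, and $n_0$ may be enormous.

Suppose that the unique fixed point is interior to $C\subset\mathbb R^d$ and that $I-D$ is invertible. Then $\det(I-D)>0$, by degree theory. Among such derivatives, (h2) marks exactly the limit of what one Mann matrix can do.

**Theorem 1.4** *Let $D$ be a real $d\times d$ matrix with $\det(I-D)>0$ and with a real eigenvalue $\lambda>1$. For every Mann matrix there are a continuous self-mapping $T$ of the closed unit ball of $\mathbb R^d$ and a starting point such that $\mathrm{Fix}(T)=\{0\}$, $Tx=Dx$ near $0$, and $(v_n)$ does not converge to $0$.*

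One may still hope to dispense with (H) by asking only for ergodic convergence, that is, convergence after a second matrix has been applied. In the generality of Mann's problem, this is impossible.

**Theorem 1.5** *For every $\varepsilon>0$ there are a compact convex subset $C$ of an infinite-dimensional Hilbert space, a $(1+\varepsilon)$-Lipschitz mapping $T:C\to C$ with $\mathrm{Fix}(T)=\{0\}$, and a Borel probability measure $\mu$ on $C$, with the following property.*

*For every Mann matrix and every regular matrix $(b_{n,k})$, for $\mu$-almost every $x_1$, neither $\sum_k b_{n,k}x_k$ nor $\sum_k b_{n,k}v_k$ converges to $0$.*

The mapping is chosen before the matrices, so even complete knowledge of $T$ does not help. By Fubini's theorem, random matrices independent of the starting point also fail. The Lipschitz constant cannot be lowered to $1$, by [5]. We make no claim about a second matrix in finite dimension.

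The proof of Theorem 1.5 uses a parity equation on a binary tree that has no approximate measurable solution. Obstructions of this kind appear in the Bayesian game of Simon and Tomkowicz [13], and are related to non-endogenous recursions on trees [14]. We establish the version needed here by a noise sensitivity argument, in the sense of [15], and then build it into a mapping with a unique fixed point.

## 2 Proofs

We write $|W|$ for the number of occurrences of $T$ in a word $W$. The composition $W\circ W'$ is the word obtained by substituting $W'$ for $I$ in $W$. If $L\ge1$ and $\|Tx-p\|\le L\|x-p\|$ on $C$, then induction gives

$$\|Wx-p\|\le L^{|W|}\|x-p\|,\qquad\forall x\in C. \tag{2.1}$$

Under (h1) such an $L$ exists, because $C$ is bounded. We fix an enumeration $W_1,W_2,\dots$ of all words.

Lemma 1.1 rests on a global fact and a local one.

**Lemma 2.1** *Let $T:C\to C$ be continuous.*

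*(i) If (H) holds, then $T$ has exactly one fixed point.*

*(ii) If $\mathrm{Fix}(T)=\{p\}$ and $r>0$, there is $m$ such that $\min_{i\le m}\|W_ix-p\|<r$ for all $x\in C$.*

*Proof* (i) We use the fixed point index on relatively open subsets of $C$ [16, Section 11]. It is additive, it is invariant under homotopies without fixed points on the relative boundary, and it equals $1$ for a constant mapping whose value lies in the open set. In particular, the index of $T$ on $C$ is $1$.

Let $p\in\mathrm{Fix}(T)$. By (h2), the operators $(I-tD)^{-1}$, $0\le t\le1$, exist and are uniformly bounded. By (h1), there is then a neighborhood of $p$ in which $p$ is the only fixed point of each mapping $x\mapsto(1-t)p+tTx$. Hence $p$ is isolated and has index $1$. By compactness $\mathrm{Fix}(T)$ is finite, and additivity shows that it is a single point.

(ii) For $x\in C$, the closure of $\{W_ix:i\ge1\}$ is compact, convex and $T$-invariant. By Schauder's theorem it contains a fixed point, which must be $p$. Thus the relatively open sets $\{x:\|W_ix-p\|<r\}$ cover $C$, and finitely many of them suffice. □

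For $m\ge1$ put $h=1/m$ and define words by

$$S_{m,0}=T,\qquad S_{m,j+1}=S_{m,j}\circ\big((1-h)I+hS_{m,j}\big),\qquad S_m=S_{m,m^2}.$$

For linear $T$, this is Euler's method for the equation $Z'=Z^2-Z$. In the next lemma it is essential that the radius does not depend on $m$.

**Lemma 2.2** *If (h1) and (h2) hold at a fixed point $p$, there are $r>0$ and $m_0$ such that*

$$\|S_mx-p\|\le\tfrac12\|x-p\|$$

*whenever $m\ge m_0$, $x\in C$ and $\|x-p\|\le r$.*

*Proof* After a translation, $p=0$. Set

$$Z(s)=e^{-s}D\big(I-(1-e^{-s})D\big)^{-1},\qquad s\ge0.$$

By (h2) this is well defined, and $\|Z(s)\|\le Me^{-s}$ for some $M$. We have $Z(0)=D$ and $Z'=Z^2-Z$, so $Z''$ is bounded. With $Z_j=Z(jh)$, it follows that

$$\|Z_{j+1}-Z_j((1-h)I+hZ_j)\|\le ch^2,$$

where $c$ is independent of $j$ and $h$.

Fix an integer $s_0\ge1$ with $\|Z(s_0)\|\le1/4$. Put $K=M+1$ and $\eta_0=e^{-2Ks_0}/8$. Choose $r_0>0$ such that $\|Tx-Dx\|\le\eta_0\|x\|$ for $x\in C$, $\|x\|\le r_0$. Choose $m_0\ge s_0$ with $cs_0/m_0\le\eta_0$.

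Let $m\ge m_0$ and define

$$\eta_{j+1}=(1+2Kh)\eta_j+ch^2,\qquad r_{j+1}=\frac{r_j}{1+Kh}.$$

For $j\le s_0m$ we have

$$\eta_j\le e^{2Ks_0}(\eta_0+cs_0h)\le\tfrac14,\qquad r_j\ge r:=r_0e^{-Ks_0}.$$

We claim that, for these $j$,

$$\|S_{m,j}x-Z_jx\|\le\eta_j\|x\|\qquad(x\in C,\ \|x\|\le r_j). \tag{2.2}$$

This holds for $j=0$. Assume it for some $j<s_0m$, let $\|x\|\le r_{j+1}$, and put $y=(1-h)x+hS_{m,j}x\in C$. Then $\|y\|\le(1+Kh)\|x\|\le r_j$, and

$$\begin{aligned}S_{m,j+1}x-Z_{j+1}x={}&(S_{m,j}y-Z_jy)+hZ_j(S_{m,j}x-Z_jx)\\&+\big[Z_j((1-h)I+hZ_j)-Z_{j+1}\big]x.\end{aligned}$$

The right side has norm at most $[(1+Kh)\eta_j+Mh\eta_j+ch^2]\|x\|\le\eta_{j+1}\|x\|$. This proves (2.2).

For $j=s_0m$ we obtain $\|S_{m,j}x\|\le\frac12\|x\|$ whenever $\|x\|\le r$. This last property passes from any $j$ to $j+1$, since it gives $\|y\|\le\|x\|$. As $m^2\ge s_0m$, it holds for $S_m$. □

*Proof of Lemma 1.1* Given $m$, put $\Lambda_m=\max_{i\le m}m^{|W_i|}$. Choose positive integers $k$ and $N$, depending only on $m$, such that

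$$2^k\ge4\Lambda_m,\qquad m\Big(1-\frac1m\Big)^N\le\frac1{4m\Lambda_m}. \tag{2.3}$$

Writing $S_m^k$ for the $k$-fold composition, define $R_i=S_m^k\circ W_i$ for $i\le m$, and

$$U_m=\frac1{m^N}\sum_{i_1,\dots,i_N=1}^m R_{i_N}\circ\cdots\circ R_{i_1}. \tag{2.4}$$

These words do not depend on the mapping.

Now let $T$ satisfy (H), with $p=0$. Take $r$ and $m_0$ from Lemma 2.2, and $L$ from (2.1). Let $m\ge\max\{m_0,L,\operatorname{diam}C,1/r\}$ be large enough for Lemma 2.1(ii) to hold with this $r$. Put $\rho=r/\Lambda_m$. We have two facts.

(a) If $\|x\|\le\rho$, then for every $i\le m$ we have $\|W_ix\|\le\Lambda_m\|x\|\le r$. Hence $\|R_ix\|\le\|x\|/4$.

(b) For every $x\in C$ there is $i\le m$ with $\|W_ix\|<r$. For this index, $\|R_ix\|\le2^{-k}r\le\rho/4$.

If $\|x\|\le\rho$, then (1.2) follows from (a). Let $\|x\|>\rho$, and choose $i_1,\dots,i_N$ independently and uniformly. By (b), each step lands in the ball of radius $\rho/4$ with conditional probability at least $1/m$. By (a), that ball is never left afterwards. Therefore

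$$\|U_mx\|\le\frac\rho4+\Big(1-\frac1m\Big)^N\operatorname{diam}C\le\frac\rho4+\frac1{4m\Lambda_m}\le\frac\rho2\le\frac{\|x\|}2.\qquad\square$$

*Proof of Theorem 1.2* Starting from $x_1$, apply $U_1$ a total of $t_1$ times, then $U_2$ a total of $t_2$ times, and so on. The integers $t_m$ will be chosen below. Call each application a *block*.

Evaluate each block from the inside out. Let $v_n$ be the argument of the $n$th evaluation of $T$, and let $x_{n+1}=Tv_n$. Then $v_n$ is a convex combination of $x_1,\dots,x_n$ whose coefficients depend only on the words and the $t_m$. These coefficients form a Mann matrix $A$.

Every composition in (2.4) has $T$ as its outermost operation. The output of a block is therefore a convex combination of points $x_k$ produced in that block. Hence each column of $A$ has only finitely many nonzero entries, and $A$ is regular.

Put $c_m=\max_{j\le m+1}|U_j|$ and $\nu_m=\sum_{j\le m}t_j|U_j|$, with $\nu_0=0$. Since $\gamma_n/n\to0$, we can choose successively $t_m>\nu_{m-1}$ so that

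$$m^{c_m+1}\,2^{1-n/(2c_m)}\le e^{-\gamma_n},\qquad\forall n\ge t_m. \tag{2.5}$$

In particular, $t_m|U_m|\ge\nu_m/2$.

Let $T$ satisfy (H). Let $m\ge\max\{L,\operatorname{diam}C\}$ be so large that $U_m$ and $U_{m+1}$ satisfy (1.2), and let $\nu_m<n\le\nu_{m+1}$. The $n$th evaluation belongs to a block of type $U_{m+1}$; call its input $y$. The number of earlier blocks of type $U_m$ or $U_{m+1}$ is at least

$$t_m+\frac{n-\nu_m}{c_m}-1\ge\frac n{2c_m}-1.$$

Each of them at least halves the distance to $p$. Thus $\|y-p\|\le m\,2^{1-n/(2c_m)}$.

Both $v_n$ and $x_{n+1}$ have the form $Wy$ with $|W|\le c_m$. The required estimate follows from (2.1) and (2.5). □

*Proof of Theorem 1.4* Let $C$ be the closed unit ball. The matrices with positive determinant form a path connected set. Fix a path in this set from $I-D$ to $I$. Parametrize it as $M(s)$, $0\le s\le1$, with $M(s)=I-D$ for $s\le\delta$ and $M(s)=I$ for $s\ge2\delta$. Put

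$$T_0x=x-M(\|x\|)x,\qquad G=\{x:\|x\|\le\delta\}.$$

For small $\delta>0$ we have $\|T_0x\|\le1/4$ on $C$. Moreover, $\mathrm{Fix}(T_0)=\{0\}$ and $T_0=D$ on $G$.

Choose $0<\beta\le1/4$ smaller than the minimum of $\|x-T_0x\|$ over $\delta\le\|x\|\le1$. Let $\mathcal T$ consist of the continuous mappings $T:C\to\mathbb R^d$ with $T=D$ on $G$ and $\|T-T_0\|_\infty<\beta$. Each is a self-mapping of $C$ whose only fixed point is $0$. The space $\mathcal T\times\operatorname{int}C$ is open in a complete metric space, so it is a Baire space.

Suppose that $v_n\to0$ for every pair $(T,x_1)$ in this space. Each $v_n$ depends continuously on the pair, so the sets

$$E_K=\{(T,x_1):v_n\in G\text{ for all }n\ge K\}$$

are closed and cover the space. Some $E_K$ therefore has an interior point $(T,x_1)$. Let $P$ be the finite set of its points $v_n$ lying outside $G$.

Using cutoff functions, we can change $T$ arbitrarily little, keeping its values on $G\cup P$, so that it equals $D$ on a neighborhood of $G$ and is constant near each point of $P$. The sequence $(v_n)$ is unchanged, and the pair remains interior to $E_K$.

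Choose a linear functional $\xi$ and a vector $e$ with $\xi D=\lambda\xi$ and $\xi(e)=1$. Let $\chi$ be a continuous function equal to $1$ near $P$ and to $0$ near $G$. For small $t>0$ the pair

$$T'=T+t\chi e,\qquad x_1'=x_1+te$$

belongs to $E_K$, and its points $v_n'$, $n<K$, are as close to $v_n$ as we wish. Consequently, for every $n$,

$$x_{n+1}'-x_{n+1}=\begin{cases}te,&v_n\in P,\\ D(v_n'-v_n),&v_n\in G.\end{cases}$$

Since $\lambda>1$ and the rows of the Mann matrix are probability vectors, induction gives $\xi(x_n'-x_n)\ge t$ and $\xi(v_n'-v_n)\ge t$ for all $n$. This is incompatible with $v_n\to0$ and $v_n'\to0$. □

For Theorem 1.5 we need some notation. Let $\mathbb B$ be the set of finite binary strings, including the empty string $\varnothing$. We write $|w|$ for the length of a string and $wz$ for concatenation.

Let $\omega=(\omega_w)_{w\in\mathbb B}$ be independent random variables, uniform on $[-1,1]$, and put $\theta_w\omega=(\omega_{wz})_{z\in\mathbb B}$. For distinct strings $w$ of the same length, the $\theta_w\omega$ are independent copies of $\omega$. Finally, set

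$$[t]=\max\{-1,\min\{1,t\}\},\qquad\phi(t)=[48\cos\pi t].$$

**Lemma 2.3** *Let $f:[-1,1]^{\mathbb B}\to[-1,1]$ be a Borel function, and put*

$$F(\omega)=\phi\Big(\omega_\varnothing+\frac{f(\theta_0\omega)+f(\theta_1\omega)}2\Big).$$

*Then $\mathbb E|f-F|\ge1/64$.*

*Proof* We have $\phi(t\pm1)=-\phi(t)$. Thus $\phi$ has period $2$ and mean zero. Its total variation over a period is $4$. For all real $s,s'$,

$$\mathbb E\big(1-|\phi(\omega_\varnothing+s)|\big)\le\frac2\pi\arcsin\frac1{48}\le\frac1{48},$$

$$\mathbb E|\phi(\omega_\varnothing+s)-\phi(\omega_\varnothing+s')|\le2|s-s'|.$$

We apply these estimates conditionally on $\theta_0\omega$ and $\theta_1\omega$.

Let $\alpha=\mathbb E|f-F|$. Put $\sigma=1$ where $f\ge0$, and $\sigma=-1$ elsewhere. The first estimate gives

$$\mathbb E|f-\sigma|=\mathbb E(1-|f|)\le\alpha+\tfrac1{48}.$$

Replacing $f$ by $\sigma$ in the definition of $F$ produces

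$$\widetilde F(\omega)=-\phi(\omega_\varnothing)\,\sigma(\theta_0\omega)\,\sigma(\theta_1\omega).$$

The second estimate gives $\mathbb E|F-\widetilde F|\le2\mathbb E|f-\sigma|$. Hence

$$\eta:=\mathbb E|\sigma-\widetilde F|\le4\alpha+\tfrac1{16}. \tag{2.6}$$

For $0\le t\le1$, obtain $\omega^t$ from $\omega$ by keeping each coordinate with probability $t$ and resampling it otherwise, all independently. Put

$$c(t)=\mathbb E\big(\sigma(\omega)\sigma(\omega^t)\big).$$

Approximating $\sigma$ in $L^2$ by functions of finitely many coordinates shows that $c$ is a uniform limit of polynomials. Thus $c$ is continuous, and $c(1)=1$. By independence,

$$\mathbb E\big(\widetilde F(\omega)\widetilde F(\omega^t)\big)=t\,\mathbb E\big(\phi(\omega_\varnothing)^2\big)\,c(t)^2.$$

It follows that $c(t)\le t\,c(t)^2+2\eta$.

If $\eta<1/8$, then $c(0)<1/4$, so $c(t)=1/2$ for some $t$. At this $t$ we get $1/2\le1/4+2\eta<1/2$, a contradiction. Therefore $\eta\ge1/8$, and (2.6) yields $\alpha\ge1/64$. □

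*Proof of Theorem 1.5* **Step 1: the mapping.** Consider the Hilbert space of real families $y=(u_w,g_w,\ell_{w,j})_{w\in\mathbb B,\,j\ge0}$ with norm

$$\|y\|^2=\sum_{w\in\mathbb B}4^{-|w|}\Big(u_w^2+g_w^2+\sum_{j\ge0}16^{-j}\ell_{w,j}^2\Big). \tag{2.7}$$

Let $C$ be the set where all coordinates lie in $[-1,1]$. It is convex, and it is compact because the weights in (2.7) are summable. Define $T_0y=(u_w',g_w',\ell_{w,j}')\in C$ by

$$\begin{aligned}u_w'&=g_w\,\phi\Big(\ell_{w,0}+\frac{u_{w0}+u_{w1}}2\Big),\\ g_w'&=\Big[200\max_{|z|=13}|u_{wz}-u_{wz}'|\Big],\\ \ell_{w,j}'&=\Big[2\max_{|z|=j}|g_{wz}|\Big]\,\ell_{w,j+1}.\end{aligned}$$

The coordinate $g_w$ acts as a switch, which stays on while the equation $u=u'$ is noticeably violated at one of the sampled descendants of $w$. The coordinates $\ell_{w,j}$ will store copies of $\omega_w$.

At a fixed point $u=u'$. The second equation then gives $g=0$, and the other two give $u=0$ and $\ell=0$. Conversely, $T_0(0)=0$. Thus $\mathrm{Fix}(T_0)=\{0\}$.

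Each output coordinate depends on finitely many input coordinates, and is Lipschitz in their maximum norm with an absolute constant. To see that $T_0$ is Lipschitz for (2.7), it suffices to bound the total weight of the outputs depending on a given input by a constant times the weight of that input. There are three kinds of dependence.

- Each of $u_w,g_w,\ell_{w,0}$ enters a bounded number of the $u_z'$ and $g_z'$, all with $|z|\ge|w|-14$.
- The coordinate $\ell_{w,j+1}$ enters only $\ell_{w,j}'$.
- The coordinate $g_w$ also enters $\ell_{z,j}'$ when $z$ is the prefix of $w$ of length $|w|-j$. These outputs have total weight at most $4^{-|w|}\sum_{j\ge0}4^{-j}$.

Hence $T_0$ is Lipschitz. For small $\tau>0$, the mapping $T=(1-\tau)I+\tau T_0$ is $(1+\varepsilon)$-Lipschitz and has the same fixed point set.

Let $\mu$ be the law of the random starting point

$$x_1(\omega):\qquad u_w=0,\quad g_w=1,\quad\ell_{w,j}=\omega_w.$$

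**Step 2: an invariant convex class.** Call a random point $y(\omega)\in C$ *stationary* if its coordinates at $w$ are Borel functions of $\theta_w\omega$, the same functions for every $w$. This property is preserved by convex combinations and by $T_0$.

Put

$$\delta=10^{-5},\qquad\delta_j=\sum_{i\ge j}(2\delta)^{2^i}.$$

Then $\delta_0<2.1\cdot10^{-5}$ and $\delta_j\to0$. Let $\mathcal K$ be the class of stationary random points satisfying

$$\mathbb E|g_\varnothing-1|\le\delta,\qquad\mathbb E|\ell_{\varnothing,j}-\omega_\varnothing|\le\delta_j\quad(j\ge0). \tag{2.8}$$

This class is convex and contains $x_1$. We show that $T_0\mathcal K\subset\mathcal K$.

Let $y\in\mathcal K$ and put $r_w=|u_w-u_w'|$. Apply Lemma 2.3 with $f=u_\varnothing$. Since $\phi$ is $48\pi$-Lipschitz,

$$\mathbb E\,r_\varnothing\ge\frac1{64}-\delta-48\pi\delta_0\ge\frac1{100}.$$

As $r_\varnothing\le2$, it follows that $\mathbb P(r_\varnothing\ge1/200)\ge1/400$. The variables $r_z$, $|z|=13$, are independent copies of $r_\varnothing$. Therefore

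$$\mathbb E|g_\varnothing'-1|\le\Big(1-\frac1{400}\Big)^{2^{13}}\le\delta.$$

Next, (2.8) gives $\mathbb P(|g_\varnothing|<1/2)\le2\delta$. The variables $g_z$, $|z|=j$, are independent copies of $g_\varnothing$, so

$$\begin{aligned}\mathbb E|\ell_{\varnothing,j}'-\omega_\varnothing|&\le\mathbb E|\ell_{\varnothing,j+1}-\omega_\varnothing|+\mathbb P\Big(\max_{|z|=j}|g_z|<\frac12\Big)\\&\le\delta_{j+1}+(2\delta)^{2^j}=\delta_j.\end{aligned}$$

Thus $\mathcal K$ is invariant under $T_0$, and hence under $T$. For every Mann matrix, all the points $x_k$ and $v_k$ in (1.1) therefore belong to $\mathcal K$.

**Step 3: the second matrix.** Let $y_n=\sum_kb_{n,k}x_k$, $s_n=\sum_kb_{n,k}$ and $R=\sup_n\sum_k|b_{n,k}|$. By (2.8),

$$\mathbb E|\ell_{\varnothing,j}(y_n)-s_n\omega_\varnothing|\le R\delta_j$$

for all $n$ and $j$. Let $\Omega_0$ be the event that $y_n\to0$. Since $s_n\to1$, Fatou's lemma gives

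$$\mathbb E\big(|\omega_\varnothing|\mathbf 1_{\Omega_0}\big)\le R\delta_j.$$

Let $j\to\infty$. Since $\omega_\varnothing\ne0$ almost surely, we conclude that $\mathbb P(\Omega_0)=0$. The same argument applies with $v_k$ in place of $x_k$. □

**Remark 2.4** The matrix of Theorem 1.2 also covers a nonsmooth case, without the rate. Suppose that $T:C\to C$ is continuous, $\mathrm{Fix}(T)=\{p\}$, and $\|Tx-p\|\le\|x-p\|$ for $x$ near $p$. Every word then maps each sufficiently small ball of $C$ about $p$ into itself. For small $r>0$ and large $m$, Lemma 2.1(ii), (2.3) and the random choice used in the proof of Lemma 1.1 give

$$\|U_mx-p\|\le r+\frac1{4m}\le2r,\qquad\forall x\in C.$$

After one such block, the whole process stays within $2r$ of $p$. Hence $x_n\to p$ and $v_n\to p$.

## References

1. Mann, WR: Mean value methods in iteration. *Proc. Am. Math. Soc.* **4**, 506-510 (1953)
2. Kellogg, RB: Uniqueness in the Schauder fixed point theorem. *Proc. Am. Math. Soc.* **60**, 207-210 (1976)
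3. Franks, RL, Marzec, RP: A theorem on mean-value iterations. *Proc. Am. Math. Soc.* **30**, 324-326 (1971)
4. Borwein, D, Borwein, JM: Fixed point iterations for real functions. *J. Math. Anal. Appl.* **157**, 112-126 (1991)
5. Ishikawa, S: Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Am. Math. Soc.* **59**, 65-71 (1976)
6. Dotson, WG, Jr: On the Mann iterative process. *Trans. Am. Math. Soc.* **149**, 65-73 (1970)
7. Ishikawa, S: Fixed points by a new iteration method. *Proc. Am. Math. Soc.* **44**, 147-150 (1974)
8. Combettes, PL, Pennanen, T: Generalized Mann iterates for constructing fixed points in Hilbert spaces. *J. Math. Anal. Appl.* **275**, 521-536 (2002)
9. Marino, G, Cianciaruso, F, Hussain, N: Ergodic approximations via matrix regularization approach. *Fixed Point Theory Appl.* (2015)
10. Epperlein, J, Wirth, F: Moving-average iteration of linear maps. arXiv:2609.21442 (2026)
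11. Dmitrishin, D, Khamitova, A: Methods of harmonic analysis in nonlinear dynamics. *C. R. Math. Acad. Sci. Paris* **351**, 367-370 (2013)
12. Hardy, GH: *Divergent Series*. Clarendon Press, Oxford (1949)
13. Simon, RS, Tomkowicz, G: A Bayesian game without ε-equilibria. *Isr. J. Math.* **227**, 215-231 (2018)
14. Aldous, DJ, Bandyopadhyay, A: A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* **15**, 1047-1110 (2005)
15. Benjamini, I, Kalai, G, Schramm, O: Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* **90**, 5-43 (1999)
16. Amann, H: Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Rev.* **18**, 620-709 (1976)
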